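\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\G{\mathbb{G}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\re{\mathrm{e}}
\def\eps{\varepsilon}
\def\sn{{|\!|\!|}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf Anisotropy-based filtering against noise shaping filters of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the saddle point constructed by Vladimirov for the anisotropy-based filtering problem, the noise is generated with as many states as the system has. We ask how much of the minimax error-to-noise ratio can be enforced by a shaping filter which has only $k$ states and is known to the estimator. The systems are stable, have at most $n$ states and $m$ noise channels, and their observation transfer function has full row rank at the origin and on the unit circle. For every positive mean anisotropy level and $n\geq 2m$, there is a threshold at exactly $k=2m$. Below it, the factor lost by the noise is unbounded over such systems. At the threshold, $m$ independent copies of one scalar second-order noise lose at most $9\sqrt m$, whatever $n$ is. The order $\sqrt m$ cannot be improved while $k=O(n/\ln m)$. More precisely, for $4m\leq k\leq n$ the worst-case loss lies, up to absolute constant factors, between $m^{1/2-c_1k/n}$ and $m^{1/2-c_2k/n}$, where $c_1,c_2>0$ are absolute constants.
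\end{abstract}

\section{Introduction}

Let a stable linear discrete time invariant system with $n$ states be driven by an $m$-dimensional stationary Gaussian noise, and let one of its outputs be estimated causally from the other. In the formulation of Vladimirov \cite{V}, an opponent selects the noise shaping filter, subject to a bound $a$ on the mean anisotropy of the noise. The estimator minimizes the worst-case ratio of the root-mean-square (RMS) values of the error and the noise. Denote the minimax ratio by $J(a)$. Whenever the equations of \cite{V} are solvable, the game has a saddle point at which the shaping filter has $n$ states. This noise enforces the ratio $J(a)$ even on the Kalman filter designed for it.

The states of that shaping filter reproduce the dynamics of the estimation error, whereas the usual models of coloured noise have a few states regardless of the system. This raises the question of whether a simple noise can be nearly as harmful. We therefore allow the opponent only $k$ states, disclose the shaping filter to the estimator, and denote by $J_k(a)$ the supremum of the ratios which can then be enforced. The disclosure is essential: against a fixed estimator, two states always yield the fraction $1/\sqrt2$ of its worst-case ratio (Section~\ref{sec:densities}).

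For systems satisfying a standard rank condition, and for $a>0$ and $n\geq 2m$, we show that the opponent needs exactly two states per noise channel in order to keep $J(a)/J_k(a)$ bounded. With $2m-1$ states, this quotient is unbounded already on systems of order $2m$. With $2m$ states, it is at most $9\sqrt m$ for all $n$ and $a$. Thus $J(a)$ is determined, to within this factor, by Kalman filtering problems in which all channels carry independent noises with the same second-order spectrum. Further states help slowly. For $4m\leq k\leq n$, the worst-case quotient is $o(\sqrt m)$ if and only if $k\ln m/n\to\infty$.

The mean anisotropy and the anisotropic norm originate in \cite{VKS}; see also \cite{DVKS}. Least favourable models whose order grows with that of the system also arise under relative entropy constraints \cite{LN,ZL}. For Wasserstein constraints, rational approximations to a nonrational optimum are studied in \cite{KHMH}. We are not aware of earlier bounds, uniform over systems, on what a noise of prescribed order can enforce.

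The closest mathematical result is Bonsall's theorem \cite{B} that the norm of a Hankel operator can be tested on reproducing kernels. We use it in Treil's form \cite{T}, and it is the main ingredient of the bound $9\sqrt m$. For matrix symbols, one can test on a kernel times a constant vector, with a dimension-dependent constant \cite{NPTV,T}. Such a test function needs only two real states, which might suggest that two states suffice for every $m$. They do not, because the noise passes through the observation channel before it reaches the Hankel operator. The threshold, the lower bound and the dependence on $k/n$ require separate arguments.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:densities} separates the role of the anisotropy level from that of the order. Sections~\ref{sec:second} and~\ref{sec:extra} construct strategies for the opponent. Sections~\ref{sec:chain} and~\ref{sec:lower} describe systems for which every noise of low order is easy to filter. Section~\ref{sec:main} assembles the main theorem.

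\section{Filtering problem with a noise of bounded order}
\label{sec:problem}

As in \cite{V}, the variable $z$ represents the delay, so that stable transfer functions are analytic in the unit disc. Integrals without limits, and the measure $|\Omega|$ of a set, refer to the normalized Lebesgue measure on the unit circle $\T$. For matrix functions, $\|G\|_2^2=\int\Tr(GG^*)$, and $\|G\|_\infty$ is the essential supremum of the operator norm. Let $G^\sharp(z):=\overline{G(\bar z)}$. A function is \emph{real} if $G^\sharp=G$. A real filter has \emph{order at most $k$} if
\begin{equation}\label{real}
G(z)=D+zC(I-zA)^{-1}B
\end{equation}
with real matrices, where $A$ is of size at most $k$ and has spectral radius less than $1$.

A system $F$ maps the noise $W$ to the observation $Y=F_1W$ and to the unknown signal $Z=F_2W$. These signals have dimensions $m$, $p$ and $r$. Let $\mathbb F_{m,n}$ be the class of systems, with arbitrary $p$ and $r$, for which the stacked transfer function of $F_1,F_2$ has order at most $n$, and $F_1(z)$ has full row rank at $z=0$ and on $\T$. The rank condition on $\T$ is the usual one under which the nominal Kalman filter is stable. By an estimator we mean a real $E\in H_\infty^{r\times p}$. Its error operator is $\Delta(E):=F_2-EF_1$.

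The noise is $W=GV$, where $V$ is standard Gaussian white noise. The class $\G_a$ consists of the real nonzero $G\in H_2^{m\times m}$ whose mean anisotropy
$$
-\frac12\int\ln\det\frac{mGG^*}{\|G\|_2^2}
$$
is at most $a$. Throughout, $t:=\re^{-2a/m}$. Under the normalization $\|G\|_2^2=m$,
\begin{equation}\label{Ga}
G\in\G_a\quad\Longleftrightarrow\quad \int\ln\det(GG^*)\geq m\ln t .
\end{equation}
The anisotropic norm is $\sn\Delta\sn_a:=\sup_{G\in\G_a}\|\Delta G\|_2/\|G\|_2$. In particular, $\sn\Delta\sn_0=\|\Delta\|_2/\sqrt m$. The error-to-noise ratio of the Kalman filter which knows $G$ is
$$
\varrho(G):=\inf_E\frac{\|\Delta(E)G\|_2}{\|G\|_2}.
$$
We compare the quantities
$$
J(a):=\inf_E\sn\Delta(E)\sn_a,\qquad
J_k(a):=\sup\{\varrho(G):\ G\in\G_a\text{ has order at most }k\},
$$
which satisfy $J(0)\leq J_k(a)\leq J(a)$. The \emph{loss} of the $k$-state opponent is
$$
\Lambda_a(m,n,k):=\sup\Big\{\frac{J(a)}{J_k(a)}:\ F\in\mathbb F_{m,n},\ J(a)>0\Big\}.
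$$

\section{Spectral densities and the anisotropy level}
\label{sec:densities}

A \emph{density} is a rational $m\times m$ function $S$, possibly with complex coefficients, which is bounded and positive semi-definite on $\T$. Let $\deg S$ be the number of its poles outside the closed disc, including infinity, counted with McMillan multiplicities. This is the rank of the block Hankel matrix of its Fourier coefficients with positive indices. The degree is subadditive under sums and products, and $\deg(GG^*)\leq k$ for a filter \eqref{real}. Conversely, by the spectral factorization theorem \cite{AM,LP}, a real density with $\det S\not\equiv0$ has a real square outer (minimum phase) factor $G$ of order at most $\deg S$. It satisfies $S=GG^*$ and $2\ln|\det G(0)|=\int\ln\det S$.

The innovation representation of $Y$ under white noise \cite{AM} gives $F_1=OU$. Here $O$ is real rational and invertible in $H_\infty$, while $U$ has order at most $n$ and $UU^*=I$ on $\T$. With
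$$
Q:=EO,\qquad H:=F_2U^*,\qquad F_\perp:=F_2(I-U^*U),
$$
we have
\begin{equation}\label{split}
\Delta=(H-Q)U+F_\perp,\qquad \Delta\Delta^*=(H-Q)(H-Q)^*+F_\perp F_\perp^* .
\end{equation}
Let $P_+$ be the orthogonal projection of $L_2$ onto $H_2$, let $P_-:=I-P_+$, and let $\Gamma_fg:=P_-(fg)$ be the Hankel operator on $H_2$ with symbol $f$. Put
$$
h:=\|\Gamma_H\|,\qquad \nu:=\|F_\perp\|_\infty,\qquad \gamma:=\sqrt{h^2+\nu^2}.
$$
Allowing complex $Q\in H_\infty$ in \eqref{split}, define
$$
\cM(S):=\inf_Q\int\Tr(\Delta S\Delta^*),\qquad
\mu_l:=\sup_{S\neq0,\ \deg S\leq l}\frac{\cM(S)}{\int\Tr S}.
$$
The functional $\cM$ is monotone, positively homogeneous and superadditive, and $\cM(S^\sharp)=\cM(S)$. For $S=I$, the infimum is attained at the real rational function $Q=P_+H$. Hence $\cM(I)=mJ(0)^2$.

\begin{lemma}\label{mix}
Let $S$ be a density with $\int\Tr S=m$. Then the outer factor $G$ of $tI+(1-t)(S+S^\sharp)/2$ belongs to $\G_a$, has order at most $2\deg S$, and satisfies
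$$
\varrho(G)^2\geq tJ(0)^2+(1-t)\cM(S)/m .
$$
In particular, $J_{2l}(a)^2\geq tJ(0)^2+(1-t)\mu_l$.
\end{lemma}

\begin{proof}
The density $GG^*$ is real, has degree at most $2\deg S$ and mean trace $m$, and is bounded below by $tI$. Thus \eqref{Ga} holds. The inequality follows from $m\varrho(G)^2\geq\cM(GG^*)$ and superadditivity.
\end{proof}

The next lemma uses an estimator which is nearly optimal in $H_2$ and $H_\infty$ simultaneously. Such simultaneous approximation is due to Kaftal, Larson and Weiss \cite{KLW} and to Foias and Frazho \cite{FF}. We derive the version needed here by the familiar device of truncation with an outer function.

\begin{lemma}\label{upper}
For every $a\geq0$,
$$
J(a)^2\leq75\,tJ(0)^2+6(1-t)\gamma^2 .
$$
\end{lemma}

\begin{proof}
Suppose $\|\Delta\|_\infty^2\leq x_0\eta$, where $\eta>0$ and $0<x_0<1$. Put $X:=\Delta^*\Delta/\eta$ and $\theta:=-\ln(1-x_0)/x_0$, so that $\ln\det(I-X)\geq-\theta\Tr X$. For $G\in\G_a$ with $\|G\|_2^2=m$, the arithmetic-geometric mean inequality and \eqref{Ga} give
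$$
\frac1m\int\Tr\big((I-X)GG^*\big)\geq t\exp\Big(\frac1m\int\ln\det(I-X)\Big)
\geq t\Big(1-\frac{\theta\|\Delta\|_2^2}{m\eta}\Big).
$$
Consequently,
\begin{equation}\label{norm}
\sn\Delta\sn_a^2\leq\theta t\|\Delta\|_2^2/m+(1-t)\eta .
\end{equation}

Let $\Delta_2$ be the error operator with $Q=P_+H$. By the matrix Nehari theorem \cite{P}, $\|H-Q\|_\infty=h$ for some $Q\in H_\infty$, and averaging with $Q^\sharp$ makes $Q$ real. The corresponding error operator $\Delta_\infty$ satisfies $\|\Delta_\infty\|_\infty\leq\gamma$, so we may assume $\gamma>0$. Choose a real rational outer $\Psi$ such that
$$
\Psi^*\Psi=(I+16\gamma^{-2}\Delta_2\Delta_2^*)^{-1},
$$
normalized by a left orthogonal factor so that $\Psi(0)$ is positive definite. Then $\|\Psi\|_\infty\leq1$, $\|\Psi\Delta_2\|_\infty\leq\gamma/4$, and
$$
\|I-\Psi\|_2^2\leq2\Tr(I-\Psi(0))\leq-2\ln\det\Psi(0)\leq16\gamma^{-2}\|\Delta_2\|_2^2 .
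$$
Hence $\Delta:=\Psi\Delta_2+(I-\Psi)\Delta_\infty$ is an error operator with $\|\Delta\|_\infty\leq9\gamma/4$ and $\|\Delta\|_2\leq5\|\Delta_2\|_2$. Apply \eqref{norm} with $\eta=6\gamma^2$ and $x_0=27/32$, for which $\theta<3$.
\end{proof}

For $|\lambda|<1$, we write
$$
\kappa_\lambda(z):=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},\qquad
b_\lambda(z):=\frac{z-\lambda}{1-\bar\lambda z},
$$
so that $|\kappa_\lambda|^2$ is the Poisson kernel. The earlier remark on fixed estimators can now be verified. Take $S=m|\kappa_\lambda|^2vv^*$ in Lemma~\ref{mix}, with a constant unit vector $v$. The resulting filter has order at most two, and
$$
\|\Delta G\|_2^2/m\geq t\|\Delta\|_2^2/m+(1-t)|\Delta(\lambda)v|^2
$$
for every real $\Delta\in H_\infty$. By \eqref{norm} with $x_0=1/2$, the supremum over $\lambda$ and $v$ is at least $\sn\Delta\sn_a^2/2$.

\section{Second-order noise in every channel}
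\label{sec:second}

For a Blaschke product $\Theta$ with zeros $\alpha_1,\dots,\alpha_d$, the space $\cK_\Theta:=H_2\ominus\Theta H_2$ consists of the polynomials of degree less than $d$ divided by $\prod_j(1-\bar\alpha_jz)$. Its reproducing kernel at $\xi\in\T$ and the squared norm of this kernel are, respectively,
\begin{equation}\label{kernel}
\frac{1-\overline{\Theta(\xi)}\Theta(z)}{1-\bar\xi z},\qquad\qquad
|\Theta'(\xi)|=\sum_{j=1}^d\frac{1-|\alpha_j|^2}{|\xi-\alpha_j|^2}.
\end{equation}
In particular, $\int|\Theta'|=d$.

The map $g\mapsto\kappa_\lambda\,(g\circ b_\lambda)$ is unitary on $L_2$ and commutes with $P_\pm$. For a density $S$, put $S_\lambda:=|\kappa_\lambda|^2(S\circ b_\lambda)$. Composition with $b_\lambda$ preserves the degree, and $|\kappa_\lambda|^2I_m$ has degree at most $m$. Therefore,
\begin{equation}\label{transfer}
\int\Tr S_\lambda=\int\Tr S,\qquad \deg S_\lambda\leq m+\deg S .
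\end{equation}
We use \cite[Theorem 1.1]{T}: for a vector-valued symbol $f$, the operator $\Gamma_f$ on scalar $H_2$ satisfies
\begin{equation}\label{RKT}
\|\Gamma_f\|^2\leq4\re\sup_{|\lambda|<1}\|\Gamma_f\kappa_\lambda\|_2^2 .
\end{equation}

\begin{lemma}\label{direction}
Suppose $h>0$. Then there exist a point $\lambda$ of the disc, a bounded $\C^r$-valued function $f$, a Blaschke product $\Theta_0$ of degree $2n$, and a $\C^m$-valued function $u$ with entries in $\cK_{\Theta_0}$, such that
$$
|u|=1\ \text{on }\T,\qquad \|\Gamma_f\|=h,\qquad \|\Gamma_f1\|_2^2\geq h^2/11,
$$
and, for every density $S$ and scalar $g\in H_2$,
\begin{equation}\label{dom}
S\succeq|g|^2uu^*\ \text{a.e. on }\T\quad\Longrightarrow\quad\cM(S_\lambda)\geq\|\Gamma_fg\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $U$ is a matrix polynomial of degree at most $n$ divided by $\prod_{j=1}^n(1-\bar\alpha_jz)$, where $|\alpha_j|<1$. On $\T$, the function $U^*$ is therefore a matrix polynomial of degree at most $n$ divided by $\prod_j(z-\alpha_j)$. If $\Theta$ has the zeros $\alpha_j$, then $\Theta H$ is analytic and $\Gamma_H$ vanishes on $\Theta H_2^p$. Hence $\Gamma_H$ attains its norm at a unit vector $x\in\cK_\Theta^p$.

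It follows that $U^*x$ is a scalar function times a vector polynomial $q$ of degree less than $2n$. After cancelling common factors, we may assume that $q$ has no zeros. By the Fej\'er--Riesz theorem, $|q|=|s|$ on $\T$ for a scalar polynomial $s$ of degree less than $2n$ without zeros in the closed disc. Put $v:=q/s$.

Let $x_o$ be a scalar outer function with modulus $|x|$, and put $y:=x/x_o$. Then $y\in H_\infty^p$ and $|y|=1$ on $\T$. The vectors $v$ and $U^*y$ differ by a unimodular factor, so \eqref{split} gives $|\Delta v|=|(H-Q)y|$. Thus, for all $Q$ and all $g\in H_2$,
\begin{equation}\label{scalar}
\int|g|^2|\Delta v|^2\geq\|\Gamma_{Hy}g\|_2^2 .
\end{equation}
Since $\Gamma_{Hy}g=\Gamma_H(yg)$, we have $\|\Gamma_{Hy}\|=h$, the norm being attained at $x_o$. As $4\re<11$, inequality \eqref{RKT} provides $\lambda$ with $\|\Gamma_{Hy}\kappa_\lambda\|_2^2\geq h^2/11$.

Set $f:=(Hy)\circ b_\lambda^{-1}$ and $u:=v\circ b_\lambda^{-1}$. Then
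$$
\|\Gamma_fg\|_2=\|\Gamma_{Hy}(\kappa_\lambda\,(g\circ b_\lambda))\|_2,
$$
which yields the assertions about $f$ and, together with \eqref{scalar}, the implication \eqref{dom}. Finally, $u$ is again a vector polynomial divided by a scalar one, both of degree less than $2n$, and the denominator has no zeros in the closed disc. This gives $\Theta_0$.
\end{proof}

\begin{lemma}\label{basic}
Let $\cM_*:=\sup_{|\lambda|<1}\cM(|\kappa_\lambda|^2I)$. Then
$$
h^2\leq11\cM_*\leq11m\mu_m,\qquad \nu^2\leq\cM_*,\qquad \nu^2\leq2\mu_m .
$$
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{transfer} and \eqref{dom} with $S=I$ and $g=1$. If $\nu>0$, there are $\xi\in\T$ and a unit vector $v$ with $U(\xi)v=0$ and $|F_2(\xi)v|=\nu$. For a constant positive definite matrix $\Sigma\succeq vv^*$, put
$$
\phi(z):=\min_{X\in\C^{r\times p}}\Tr\big((F_2(z)-XU(z))\Sigma(F_2(z)-XU(z))^*\big).
$$
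This function is continuous on $\T$ because $U\Sigma U^*$ is invertible, and $\phi(\xi)\geq\nu^2$. Moreover, $\cM(|\kappa_\lambda|^2\Sigma)\geq\int|\kappa_\lambda|^2\phi$, and the integral tends to $\phi(\xi)$ as $\lambda\to\xi$. It remains to take $\Sigma=I$ and $\Sigma=vv^*+I/m$.
\end{proof}

\section{Use of the remaining states}
\label{sec:extra}

The choice $S=I$ spreads the power over $m$ directions, although only the direction $u$ is used in \eqref{dom}. With $l$ further poles, the opponent can follow $u$ on a set of frequencies whose measure is of order $l/n$.

\begin{lemma}\label{extra}
There is an absolute constant $c>0$ such that, for $n\geq2m$ and all integers $0\leq l\leq n$,
$$
\mu_{m+l}\geq c\,m^{-1+l/(144n)}h^2 .
$$
\end{lemma}

\begin{proof}
Put $\eps:=l/(12n)\leq1/12$ and $R:=m^{1/12}$. The claim is $\mu_{m+l}\geq cR^\eps h^2/m$. It follows from Lemma~\ref{basic} if $m$ is bounded or $\eps\ln m\leq1$. We may therefore assume that $h>0$, that $\eps>1/\ln m$, and that $m$ exceeds a sufficiently large absolute constant. Take $\lambda,f,u,\Theta_0$ from Lemma~\ref{direction}.

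\emph{Choice of frequencies.} Let $\mathcal I\subset\mathcal I'$ be the arcs centred at $1$ of measures $\eps$ and $2\eps$. For an integer $j\geq1$ and $w\in\T$, put
$$
\Omega_{j,w}:=\{z:\ wz^j\in\mathcal I\},\qquad \Omega'_{j,w}:=\{z:\ wz^j\in\mathcal I'\}.
$$
The set $\mathcal B:=\{z\in\T:|\Theta_0'(z)|>2nR^{10}\}$ has measure at most $R^{-10}$. Let $\sigma$ equal $|\Theta_0'|$ outside $\mathcal B$ and zero on $\mathcal B$. Then $\int\sigma\leq2n$ and $\|\sigma\|_2^2\leq4n^2R^{10}$.

As a function of $w$, the integral $X_j(w):=\int_{\Omega'_{j,w}}\sigma$ has mean at most $4\eps n$. Its variance is
$$
\sum_{s\neq0}|\widehat\chi(s)|^2\,|\widehat\sigma(js)|^2,
$$
where $\chi$ is the indicator of $\mathcal I'$ and hats denote Fourier coefficients. The sum of these variances over $j$ is at most $\|\sigma\|_2^2$. We can thus fix $j\leq\lceil R^{11}\rceil$ for which the variance is at most $4n^2/R$. By Chebyshev's inequality,
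\begin{equation}\label{cheap}
X_j(w)\leq5\eps n
\end{equation}
outside a set of $w$ of measure at most $4/(\eps^2R)$.

Let $g$ be the outer function with modulus $R$ on $\mathcal I$ and $1$ elsewhere, normalized by $g(0)=R^\eps$. Put $g_w(z):=g(wz^j)$. The $L_2$-valued map $w\mapsto\Gamma_fg_w$ is analytic in the disc and continuous on its closure. Jensen's inequality gives
$$
\int\ln\|\Gamma_fg_w\|_2\geq\ln\big(R^\eps\|\Gamma_f1\|_2\big)\geq\ln(R^\eps h/4),
$$
where the integration is over $w$. Since $\|\Gamma_fg_w\|_2\leq Rh$ for all $w$, the inequality
\begin{equation}\label{useful}
\|\Gamma_fg_w\|_2\geq R^{\eps/2}h/4
\end{equation}
holds on a set of measure at least $\eps\ln R/(2\ln(4R))\geq\eps/4$. For large $m$, this exceeds $4/(\eps^2R)$. Fix $w$ satisfying both \eqref{cheap} and \eqref{useful}.

\emph{Approximation of the direction.} Put $d:=\lceil\eps^{-2}\ln R\rceil$ and
$$
\omega(z):=\Big(\frac{1+z}{2\cos(\pi\eps/2)}\Big)^d .
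$$
We have $\cos(\pi\eps)/\cos(\pi\eps/2)\leq\re^{-3\eps^2}$ and $-\ln\cos(\pi\eps/2)\leq\pi^2\eps^2/6$. Hence $|\omega|\geq1$ on $\mathcal I$, $|\omega|\leq R^{-3}$ outside $\mathcal I'$, and $|\omega|\leq R^2$ on $\T$. Also, for large $m$,
$$
jd\leq\lceil m^{11/12}\rceil\lceil\ln^3m\rceil\leq2m/\ln m\leq\eps n .
$$
The entries of $y(z):=\omega(wz^j)u(z)$ belong to $\cK_\Theta$, where $\Theta:=z^{jd}\Theta_0$. For $\Omega:=\Omega'_{j,w}\setminus\mathcal B$, we obtain
\begin{equation}\label{two}
\int_\Omega|\Theta'|\leq6\eps n,\qquad \int_{\T\setminus\Omega}|y|^2\leq2R^{-6}.
\end{equation}

For each $\tau\in\T$, the kernels \eqref{kernel} at the roots $\xi$ of $\Theta(\xi)=\tau$ form an orthogonal basis of $\cK_\Theta$, known as a Clark basis \cite{C}. Expand $y$ in this basis and retain only the terms with $\xi\in\Omega$. If there are $d_\tau$ such terms, their sum is a scalar function times a vector polynomial of degree less than $d_\tau$. The squared norm of the omitted part is the sum of $|y(\xi)|^2/|\Theta'(\xi)|$ over the remaining roots.

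By the substitution $\tau=\Theta(\xi)$, the means over $\tau$ of $d_\tau$ and of this squared norm are the two integrals in \eqref{two}. For some $\tau$, both quantities are therefore at most twice the bounds in \eqref{two}. We obtain a vector polynomial $q$ of degree at most $12\eps n=l$ such that
$$
\int|(I-\Pi)y|^2\leq4R^{-6},\qquad \Pi:=qq^*/|q|^2 .
$$
Here common factors of the entries of $q$ are cancelled, and $q$ is any nonzero constant if the retained sum vanishes. Factoring $|q|^2$ shows that $\Pi$ is a density of degree at most $l$. Since $|\omega|\geq1$ on $\mathcal I$, we have $|(I-\Pi)u|\leq1/R$ on $\Omega_{j,w}$, except on a subset $\Omega_0$ of measure at most $4R^{-4}$.

\emph{Construction of the density.} Put $S:=2I+2R^2\Pi$, so that $\deg S\leq l$ and $\int\Tr S\leq4m$. We have $S\succeq uu^*$ everywhere. The inequality $uu^*\preceq2\Pi+2|(I-\Pi)u|^2I$ gives $S\succeq R^2uu^*$ on $\Omega_{j,w}\setminus\Omega_0$.

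Let $\psi$ be the outer function with modulus $1/R$ on $\Omega_0$ and $1$ elsewhere, with $\psi(0)=R^{-|\Omega_0|}$. Then $S\succeq|\psi g_w|^2uu^*$ and
$$
\|\psi g_w-g_w\|_2^2\leq2R^2(1-\psi(0))\leq8R^{-2}\ln R\leq1/64 .
$$
By \eqref{useful}, $\|\Gamma_f(\psi g_w)\|_2\geq R^{\eps/2}h/8$. Now \eqref{transfer} and \eqref{dom} give $\mu_{m+l}\geq R^\eps h^2/(256m)$.
\end{proof}

\section{A chain of sensors}
\label{sec:chain}

For integers $L,T\geq1$, put $N:=(m-1)L+T$. With $\zeta$ denoting the delay, consider the system
\begin{equation}\label{chain}
Y_j=W_{j+1}-\zeta^LW_j\quad(1\leq j<m),\qquad Y_m=\zeta^TW_m,\qquad Z=\zeta^{T-1}W_m .
\end{equation}
It is a feedforward network with $N$ delay elements. The vector
$$
x(\zeta):=(1,\zeta^L,\dots,\zeta^{(m-1)L})^{\rm T}
$$
satisfies $F_1x=(0,\dots,0,\zeta^N)^{\rm T}$ and $F_2x=\zeta^{N-1}$. Every polynomial row annihilating $x$ is a polynomial combination of the first $m-1$ rows of $F_1$, as is seen by eliminating its entries from the last to the second. Consequently, a polynomial row $\delta$ has the form $F_2-EF_1$ with polynomial $E$ if and only if
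\begin{equation}\label{cong}
\delta x\equiv\zeta^{N-1}\pmod{\zeta^N}.
\end{equation}
If $\delta$ is real, so is $E$. Multiplication of $\delta$ by $1-\zeta^N$ preserves \eqref{cong}.

Now substitute $\zeta=b(z)$, where $b$ is a nonconstant real finite Blaschke product with $b(0)\neq0$. The resulting system $F^b$ is stable, and its order is at most $N$ times the degree of $b$. It satisfies the rank conditions because $\det F_1^b=\pm b^N$. Each of its error operators satisfies $\Delta\cdot(x\circ b)=b^{N-1}(1-bE_m)$. If $\lambda$ is a zero of $b$, then $\int|\kappa_\lambda|^2|1-bE_m|^2\geq1$ for all $E_m\in H_\infty$. Lemma~\ref{mix}, applied to $S=(xx^*\circ b)|\kappa_\lambda|^2$, therefore shows that
\begin{equation}\label{hard}
J(a)^2\geq(1-t)/m\qquad\text{for every system }F^b .
\end{equation}

\begin{lemma}\label{threshold}
Let $L=T=1$ and $b(z)=(z^2+\beta)/(1+\beta z^2)$, where $0<\beta<1$. Then $F^b\in\mathbb F_{m,2m}$, and $J_{2m-1}(a)\to0$ as $\beta\to1$, uniformly in $a$.
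\end{lemma}

\begin{proof}
Here $N=m$. For every unit row $v\in\C^{1\times m}$, the polynomial $vx$ vanishes at the origin to order at most $m-1$. Hence there is a scalar polynomial $\phi$ such that $\phi v$ satisfies \eqref{cong}. Fix $\eps>0$. By compactness of the unit sphere, there are finitely many such pairs $(\phi_s,v_s)$ with the property that every unit row $v$ satisfies $\|\phi_s\|_\infty|v-v_s|<\eps$ for some $s$. Put $K:=\max_s\|\phi_s\|_\infty$.

Let $G$ be a filter \eqref{real} of order at most $2m-1$ with $\|G\|_2=1$. Since $A$ is real, it has at most $m-1$ eigenvalues in the open lower half-plane, counted with multiplicities. Choose a unit row $v$ such that $vC$ annihilates their spectral subspace. The entries of $vG$ then belong to $\cK_\Theta$, where the zeros of $\Theta$ are the origin and the conjugates of the other eigenvalues. There are at most $2m$ of these zeros, and all lie in the closed lower half-plane. By \eqref{kernel},
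\begin{equation}\label{flat}
|vG(z)|^2\leq8m\qquad\text{on }\mathcal J:=\{z\in\T:\ \operatorname{Im}z\geq1/2\}.
\end{equation}

Choose $s$ for this $v$, and put
$$
\Delta_+:=(1-b^m)(\phi_s\circ b)v_s,\qquad \psi(z):=(1-iz)/2 .
$$
Since $\psi+\psi^\sharp=1$, the function $\Delta:=\psi\Delta_++(\psi\Delta_+)^\sharp$ is the error operator of a real stable estimator for $F^b$. As $G$ is real and $|\psi|\leq1$, inequality \eqref{flat} gives
\begin{align*}
\tfrac12\|\Delta G\|_2&\leq2\eps+K\|\psi(1-b^m)vG\|_2\\
&\leq2\eps+K\sqrt{8m}\,\|1-b^m\|_2+K\sup_{\T\setminus\mathcal J}|\psi(1-b^m)| .
\end{align*}
The right-hand side does not depend on $G$. As $\beta\to1$, we have $b\to1$ uniformly on compact subsets of $\T\setminus\{\pm i\}$. Since $|b|=1$ and $\psi(-i)=0$, the last two terms tend to zero. The number $\eps$ was arbitrary.
\end{proof}

\section{Estimators against a $k$-state noise}
\label{sec:lower}

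For the chain \eqref{chain} with general $L$ and $T$, put
$$
\Xi:=\re^2\,m^{-1+\pi kN/(mLT)} .
$$

\begin{lemma}\label{window}
Let $G$ be a real $m\times m$ filter of order at most $k$, not necessarily of full rank, with $\|G\|_2^2\leq m$. Then there is a real polynomial row $\delta$ of degree less than $2N$ which satisfies \eqref{cong} and
$$
\|\delta\|_2^2+\|\delta G\|_2^2\leq\Xi .
$$
\end{lemma}

\begin{proof}
Let $w_j(\tau)$ be the $j$th entry of $W=GV$ at time $\tau$. Denote by $\Sigma$ the covariance matrix of the $mT$ variables
$$
\xi_{s,j}:=w_j(s+(j-1)L),\qquad 1\leq s\leq T,\quad 1\leq j\leq m .
$$
Their times lie between $1$ and $N$, and $\Tr\Sigma\leq mT$. Put $X:=I_T\otimes\mathbf 1_m$, where $\mathbf 1_m$ is the column of ones, and $P:=XX^{\rm T}/m$.

\emph{Reduction to a determinant.} Given coefficients $c=(c_{s,j})$ and an index $1\leq s_0\leq T$, define
$$
\delta_j(\zeta):=\sum_{s=1}^Tc_{s,j}\,\zeta^{N+s_0-1-s-(j-1)L}.
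$$
These are polynomials of degree less than $2N$. With $\sigma:=X^{\rm T}c$,
$$
\|\delta\|_2^2+\|\delta G\|_2^2=c^{\rm T}(I+\Sigma)c,\qquad
\delta x=\sum_s\sigma_s\zeta^{N+s_0-1-s}.
$$
Thus \eqref{cong} means that $\sigma_{s_0}=1$ and $\sigma_s=0$ for $s>s_0$. For fixed $\sigma$, the minimum of the quadratic form is $\sigma^{\rm T}M\sigma$, where
$$
M:=\big(X^{\rm T}(I+\Sigma)^{-1}X\big)^{-1}.
$$
Further minimization over $\sigma_1,\dots,\sigma_{s_0-1}$ gives the quotient of the leading principal minors of $M$ of orders $s_0$ and $s_0-1$. The product of these quotients is $\det M$. It therefore suffices to prove $\det M\leq\Xi^T$.

The matrix $X/\sqrt m$ is an isometry. Applying Jensen's inequality for the logarithm to $(I+\Sigma)^{-1}$ at the images of an orthonormal eigenbasis of $M$, we find
\begin{equation}\label{det}
\ln\det M+T\ln m\leq\Tr\big(P\ln(I+\Sigma)\big)=\int_1^\infty\Tr(PK_\rho)\,\frac{{\rm d}\rho}{\rho},
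\end{equation}
where $K_\rho:=\Sigma(\rho I+\Sigma)^{-1}$.

\emph{Use of the order.} For $1\leq\tau<N$, let $\Pi_\tau$ be the coordinate projection onto the variables whose time exceeds $\tau$. The block $\Pi_\tau\Sigma(I-\Pi_\tau)$ is a covariance between future and past values of $W$, so its rank is at most $k$. By the block inversion formula, the same is true of the corresponding block of $K_\rho=I-\rho(\rho I+\Sigma)^{-1}$. The norm of the latter block is at most $1/2$, because $0\preceq K_\rho\preceq I$. Hence the commutator $[K_\rho,\Pi_\tau]$ has trace norm at most $k$.

The diagonal matrix of the times of the variables is $\mathcal T:=I+\sum_\tau\Pi_\tau$. Let $\mathcal H:=I_T\otimes\mathcal H_0$, where $\mathcal H_0$ has zero diagonal and off-diagonal entries $1/((j-j')L)$. Then $mP-I=[\mathcal T,\mathcal H]$, and $\|\mathcal H\|\leq\pi/L$ by Hilbert's inequality \cite{HLP}. Therefore,
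$$
m\Tr(PK_\rho)-\Tr K_\rho=\Tr\big([K_\rho,\mathcal T]\mathcal H\big)\leq\pi kN/L .
$$
Since $\Tr(PK_\rho)\leq\Tr K_\rho\leq mT/\rho$, it follows that
$$
\Tr(PK_\rho)\leq\min\Big\{\frac T\rho+\frac{\pi kN}{mL},\ \frac{mT}\rho\Big\}.
$$
Use the first bound for $\rho\leq m$ and the second for $\rho>m$. The integral in \eqref{det} is then at most $2T+\frac{\pi kN}{mL}\ln m$, which gives $\det M\leq\Xi^T$.
\end{proof}

Compressing the chain into a narrow frequency band transfers this estimate to any positive anisotropy level.

\begin{lemma}\label{narrow}
Let $a>0$ and $b=b_\lambda$ with $-1<\lambda<0$. Then $F^b\in\mathbb F_{m,N}$ and
$$
\limsup_{\lambda\to-1}J_k(a)^2\leq4(1-t)\Xi/m .
$$
\end{lemma}

\begin{proof}
Let $G\in\G_a$ have order at most $k$, with $\|G\|_2^2=m$. Since $\varrho(G)$ depends only on $GG^*$, we may assume that $G$ is outer. In its realization \eqref{real}, we have $\det(DD^{\rm T})\geq t^m$ by \eqref{Ga}, and hence $\Tr(DD^{\rm T})\geq mt$. Thus $G=D+zG_1$ with $\|G_1\|_2^2\leq m(1-t)$.

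Direct substitution shows that $G_1=\kappa_\lambda\,(G_2\circ b)$, where
$$
G_2(\zeta):=\sqrt{1-\lambda^2}\;C\big(I-\lambda A-\zeta(A-\lambda I)\big)^{-1}B .
$$
This is a real stable filter of order at most $k$, and $\|G_2\|_2=\|G_1\|_2$. Lemma~\ref{window}, applied to $G_2/\sqrt{1-t}$, gives a row $\delta$ satisfying \eqref{cong} with
$$
\|\delta G_2\|_2^2\leq(1-t)\Xi,\qquad \|\delta\|_\infty^2\leq2N\Xi .
$$
The error operator $\Delta:=(1-b^N)(\delta\circ b)$ of $F^b$ then satisfies
$$
\|\Delta G\|_2\leq\|\Delta D\|_2+\|\Delta G_1\|_2\leq\sqrt{2mN\Xi}\,\|1-b^N\|_2+2\sqrt{(1-t)\Xi}.
$$
The first term on the right does not depend on $G$. It tends to zero because $b\to1$ boundedly on $\T\setminus\{-1\}$.
\end{proof}

\section{Loss of the $k$-state opponent}
\label{sec:main}

\begin{theorem}
\begin{enumerate}
\item[(i)] For all $m,n\geq1$, $F\in\mathbb F_{m,n}$ and $a\geq0$,
$$
J(a)\leq9\sqrt m\,\sup_g\varrho(gI_m)\leq9\sqrt m\,J_{2m}(a),
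$$
where $g$ ranges over the real scalar filters of order at most two with $gI_m\in\G_a$.
\item[(ii)] If $a>0$ and $k<2m\leq n$, then $\Lambda_a(m,n,k)=+\infty$.
\item[(iii)] There is an absolute constant $C_0$ such that, for $a>0$ and $2m\leq k\leq n$,
$$
\frac1{2\re}\,m^{\frac12-\frac{4\pi k}n}\leq\Lambda_a(m,n,k)\leq\min\Big\{9\sqrt m,\ C_0\,m^{\frac12-\frac{k-2m}{576n}}\Big\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $S=|\kappa_\lambda|^2I$, the filter in Lemma~\ref{mix} can be taken in the form $gI_m$ with $g$ of order at most two. Hence
$$
\sup_g\varrho(gI_m)^2\geq tJ(0)^2+(1-t)\cM_*/m .
$$
Lemma~\ref{basic} gives $\gamma^2\leq12\cM_*$. By Lemma~\ref{upper}, $J(a)^2$ is therefore at most $75m$ times the left-hand side.

(ii) Since $t<1$, this follows from \eqref{hard} and Lemma~\ref{threshold}.

(iii) For the lower bound, take $L:=\lfloor n/(2m)\rfloor$ and $T:=n-(m-1)L$. Then $N=n$, $mL\geq n/4$ and $T\geq n/2$, so that $\Xi\leq\re^2m^{-1+8\pi k/n}$. By \eqref{hard} and Lemma~\ref{narrow}, $\Lambda_a(m,n,k)^2\geq1/(4\Xi)$.

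The first upper bound follows from (i). For the second, put $l:=\lfloor k/2\rfloor-m$. Lemmas~\ref{basic} and~\ref{extra} give
$$
\gamma^2\leq(2+1/c)\,m^{1-l/(144n)}\mu_{m+l}.
$$
By Lemmas~\ref{mix} and~\ref{upper}, $J(a)^2/J_k(a)^2$ is then at most an absolute constant times $m^{1-l/(144n)}$. It remains to note that $l\geq(k-2m-1)/2$ and $m^{1/n}\leq2$.
\end{proof}

Letting $n\to\infty$ settles the problem, up to absolute constants, for an opponent whose order must not depend on the system. For every $a>0$, the supremum of $\Lambda_a(m,n,k)$ over $n$ is infinite when $k<2m$, and lies between $\sqrt m/(2\re)$ and $9\sqrt m$ for every $k\geq2m$.

For $4m\leq k\leq n$, part (iii) yields
$$
\frac1{2\re}\exp\Big(-\frac{4\pi k\ln m}n\Big)\leq\frac{\Lambda_a(m,n,k)}{\sqrt m}\leq C_0\exp\Big(-\frac{k\ln m}{1152\,n}\Big),
$$
which proves the criterion $k\ln m/n\to\infty$ stated in the Introduction. The threshold $2m$ is exact. The numerical constants, including those in the exponents, are not claimed to be optimal.

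\end{document}
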